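\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\cube}[1]{\mathbb{F}_2^{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Close}{\textsc{Close}}

\title{The Elias Bound is the Exact Limit of\\ Black-Box Pigeonhole Arguments for Binary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Elias--Bassalygo bound on the rate of binary codes follows from the pigeonhole principle. We prove that no better rate bound does, in the deterministic black-box model of total search problems. Given query access to $2^{Rn}$ words of length $n$, one has to find two of them at distance below $\delta n$. If $R$ is above the Elias--Bassalygo rate, one use of the pigeonhole principle finds them. If $R$ is below it, every procedure has cost $2^{\Omega(n)}$, even if it adaptively combines the pigeonhole principle with Ramsey's theorem, local search and parity arguments. In contrast, one use of the inequality $a^2+b^2\ge 2ab$ suffices for every $R$ above the first LP bound.
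\end{abstract}

\section{Introduction}

Let $A(n,d)$ be the maximal number of words in $\cube{n}$ whose pairwise Hamming distances are at least $d$. For $0<\delta<1/2$, the rate vs.\ distance problem asks for
\[
  \mathcal{R}(\delta)\coloneqq\limsup_{n\to\infty} n^{-1}\log_2 A(n,\lfloor\delta n\rfloor).
\]
Gilbert and Varshamov showed that $\mathcal R(\delta)\ge 1-H(\delta)$, where $H$ denotes binary entropy.

The classical upper bounds are proved by counting. One finds a small region that contains a few code words, and then examines these few words. The strongest such bound is due to Elias and Bassalygo \cite{Bas},
\begin{equation}\label{eq:elias}
  \mathcal R(\delta)\le R_E(\delta)\coloneqq 1-H\Bigl(\tfrac12-\tfrac12\sqrt{1-2\delta}\Bigr).
\end{equation}
McEliece, Rodemich, Rumsey and Welch \cite{MRRW} did better by means of Delsarte's linear program \cite{Del}. Their first LP bound is
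\begin{equation}\label{eq:lp}
  \mathcal R(\delta)\le R_{LP}(\delta)\coloneqq H\Bigl(\tfrac12-\sqrt{\delta(1-\delta)}\Bigr),
\end{equation}
and their second shows that $\mathcal R(\delta)<R_E(\delta)$ for every $0<\delta<1/2$.

Linial and Loyfer \cite{LL} reduced the proof of \eqref{eq:lp} almost entirely to a count of walks in the cube. One step of a different nature remains. It is Delsarte's inequality, which says that the square of a Fourier coefficient is non-negative. Can this step be replaced by counting as well? More generally, can any argument in the style of Elias go beyond \eqref{eq:elias}?

The theory of total search problems makes these questions precise. The statement $A(n,d)<N$ says that the following problem always has a solution.
\begin{quote}
$\Close(n,d,N)$: given query access to $f:[N]\to\cube n$, find $i\ne j$ with $|f(i)+f(j)|<d$.
\end{quote}
A proof by a combinatorial principle corresponds to a procedure that solves the problem with an oracle for that principle. We allow four oracles: the pigeonhole principle with any multiplicity, iterated majority (which includes Ramsey's theorem), local search, and parity. We call a deterministic procedure with these oracles a \emph{counting argument}. Section~\ref{sec:prelim} defines it and its cost. A cost polynomial in $n$ corresponds to an efficient black-box Turing reduction.

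\begin{theorem}\label{thm:main}
Fix $0<\delta<1/2$ and $0<R<1$. Let $d=\lfloor\delta n\rfloor$ and $N=\lceil 2^{Rn}\rceil$, with $n$ sufficiently large.
\begin{enumerate}
\item[(a)] If $R>R_E(\delta)$, then $\Close(n,d,N)$ has a counting argument of cost $O(n)$. It makes one pigeonhole call, of constant multiplicity.
\item[(b)] If $R<R_E(\delta)$, then every counting argument for $\Close(n,d,N)$ has cost greater than $2^{\kappa n/20}$. Here $\kappa>0$ is any constant with
\begin{equation}\label{eq:kappa}
  \delta+\sqrt\kappa\le 1/2\qquad\text{and}\qquad R+2\kappa\le R_E(\delta+\sqrt\kappa).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is the classical proof, which was cast as a reduction in \cite{BGS}. Our contribution is part (b). It shows that at every $\delta$ there is an interval of rates in which codes provably do not exist, but no counting argument of subexponential cost establishes this.

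The exponent is nearly optimal for large distances. If $\delta=1/2-\epsilon$ and $R=\epsilon$, then \eqref{eq:series} below shows that $\kappa=\epsilon^2/16$ satisfies \eqref{eq:kappa}. So the cost exceeds $2^{\epsilon^2n/320}$. For small $\epsilon$, exhaustive search among $A(n,d)+1$ of the words has cost $2^{O(\epsilon^2\log(1/\epsilon))n}$, by \eqref{eq:lp}.

One further principle is enough to reach the LP bound. The \emph{square principle} is the search form of $a^2+b^2\ge 2ab$: in a two-colored set, at least half of the ordered pairs are monochromatic.

\begin{theorem}\label{thm:square}
With $d$ and $N$ as above, if $R>R_{LP}(\delta)$ and $n$ is large, then $\Close(n,d,N)$ is solved by one call of cost $O(n)$ to the square principle.
\end{theorem}

Both theorems apply at $\delta=1/4$ and $R=0.37$, since $R_{LP}(1/4)<0.355$ and $R_E(1/4)>0.399$. Consequently, the square principle has no efficient black-box Turing reduction to the other four.

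Theorem~\ref{thm:main}(b) concerns deterministic procedures and arbitrary codes given by queries. It says nothing about arguments that exploit the linearity of a code, and it gives no new bound on $\mathcal R(\delta)$.

\section{Preliminaries}\label{sec:prelim}

Two words are \emph{close} if their distance is less than $d$, and \emph{far} otherwise. In particular, equal words are close. A \emph{query} asks for one value $f(i)$. A \emph{rule} is a decision tree that makes queries and returns an output. Its \emph{depth} is the largest number of queries on a path. Repeated queries are always omitted.

A \emph{call} consists of a finite non-empty set $P$ and a family of rules, of one of the following kinds.
\begin{enumerate}
\item \emph{Pigeonhole.} There are a multiplicity $t\ge2$ and a set $B$ of holes, with $|P|>(t-1)|B|$. Each pigeon $a\in P$ has a rule that outputs a hole. An answer is a set of $t$ pigeons with the same hole.
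\item \emph{Iterated majority.} There is an integer $s\ge1$ with $|P|\ge2^{s+2}$. Each sequence $(a_1,\dots,a_r,a)$ in $P$ with $1\le r\le s$ has a rule that outputs a bit $b(a_1,\dots,a_r,a)$. An answer is a sequence of distinct elements $a_1,\dots,a_{s+1}$ such that, for each $r\le s$, the bit $b(a_1,\dots,a_r,a_j)$ is the same for all $j>r$.
\item \emph{Local search.} Each $a\in P$ has a rule that outputs an integer $\pi(a)$ and an element $\sigma(a)\in P$. An answer is an $a$ with $\pi(\sigma(a))\ge\pi(a)$.
\item \emph{Parity.} The size of $P$ is odd. Each $a\in P$ has a rule that outputs $\mu(a)\in P$. An answer is an $a$ with $\mu(a)=a$ or $\mu(\mu(a))\neq a$.
\end{enumerate}
Every call has an answer, for every $f$. For the second kind, repeatedly pick a remaining element and keep the majority side of the rest. That kind contains Ramsey's theorem. Indeed, for a two-coloring of the pairs of $4^q$ vertices, take $s=2q-2$ and let $b(a_1,\dots,a_r,a)$ be the color of $\{a_r,a\}$. An answer then contains a monochromatic set of $q$ vertices.

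The \emph{cost} of a call is the maximum of $\log_2|P|$, the depths of its rules, and its multiplicity if it has one. A \emph{counting argument} for $\Close(n,d,N)$ is a deterministic procedure that makes queries and calls, and then outputs a pair of indices. Each step may depend on all earlier answers. The output must be a solution for every $f$ and every choice of valid answers. The \emph{cost} of the argument is the maximum of the number of its steps and the costs of its calls. Computation is free, so the argument may use any true fact about the words that it has seen.

A call to the \emph{square principle} has rules for a coloring $c:[K]\times[N]\to\{\pm1\}$ and for a map
\[
  \psi:([K]\times[N]^2)\cup\{*\}\to[K]\times[N]^2 .
\]
A triple $(k,i,j)$ is \emph{even} if $c(k,i)=c(k,j)$, and \emph{odd} otherwise. The extra element $*$ is even. An answer is an even element with an even image, or two even elements with the same image. One exists, because the number of even triples minus the number of odd ones is $\sum_k(\sum_ic(k,i))^2\ge0$. The cost is the maximum of $\log_2(KN^2)$ and the depths of the rules.

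We write $\chi_u(x)=(-1)^{\langle u,x\rangle}$ and expand functions on the cube as $g=\sum_u\widehat g(u)\chi_u$. Finally, $R_E(2\alpha(1-\alpha))=1-H(\alpha)$ for all $\alpha\in[0,1]$. The Taylor series of $H$ at $1/2$ gives
\begin{equation}\label{eq:series}
  R_E(v)=\frac1{\ln2}\sum_{j\ge1}\frac{(1-2v)^j}{2j(2j-1)},
\end{equation}
so $R_E$ is convex and decreasing on $[0,1/2]$.

\section{Upper Bounds on $A(n,d)$ through Search Problems}

This section contains the two positive results.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $0<p<1/2$ with $R+H(p)>1$ and $2p(1-p)<\delta$. Then choose $t$ with $\frac{t}{t-1}\,2p(1-p)<\delta$, and let $w=\lfloor pn\rfloor$. The pigeons are the pairs $(i,e)$ with $i\in[N]$ and $|e|=w$. The hole of $(i,e)$ is $f(i)+e$. For large $n$ there are more than $(t-1)2^n$ pigeons.

Let $(i_1,e_1),\dots,(i_t,e_t)$ share a hole. Then the indices are distinct, and $f(i_r)+f(i_{r'})=e_r+e_{r'}$. If $c_j$ of the words $e_r$ have a one in coordinate $j$, then by concavity
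\[
  \sum_{r<r'}|e_r+e_{r'}|=\sum_{j=1}^nc_j(t-c_j)\le t^2p(1-p)n<\binom t2d .
\]
So some two of the indices form a solution.
\end{proof}

As in \cite{LL}, call $g:\cube n\to\mathbb R$ \emph{feasible} if $\widehat g\ge0$, $\widehat g(0)>0$, and $g(x)\le0$ whenever $|x|\ge d$.

\begin{proposition}\label{prop:square}
Let $g$ be feasible with integer Fourier coefficients, let $1\le d\le n$, and let $N>g(0)/\widehat g(0)$. Then $\Close(n,d,N)$ is solved by one call to the square principle, with $K=g(0)-\widehat g(0)$ and rules of depth at most two.
\end{proposition}

\begin{proof}
List the nonzero words as $u_1,\dots,u_K$, where $u$ appears $\widehat g(u)$ times. Put $c(k,i)=\chi_{u_k}(f(i))$. If $f(i)$ and $f(j)$ are far, then
\[
  \sum_kc(k,i)c(k,j)=g(f(i)+f(j))-\widehat g(0)\le-\widehat g(0).
\]
In this case the odd triples $(k,i,j)$ outnumber the even ones by at least $\widehat g(0)$.

We attach every element of the domain of $\psi$ to an ordered pair of distinct indices. For $i\ne j$, the triple $(k,i,j)$ is attached to $(i,j)$. There remain the $NK$ triples $(k,i,i)$ and the element $*$. Our assumption gives $NK+1\le N(N-1)\widehat g(0)$, so we can attach these in advance, at most $\widehat g(0)$ to each pair.

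On an element attached to $(i,j)$, the rule for $\psi$ queries $f(i)$ and $f(j)$. If they are far, it applies a fixed injection from the even elements attached to $(i,j)$ into the odd triples $(k,i,j)$. In all other cases it outputs $(1,i,j)$. Thus the elements of any answer are attached to a single pair $(i,j)$, and the words $f(i),f(j)$ are close.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
It is shown in \cite{LL} that, for suitable integers $r$ and $m=o(n/\log n)$, the function
\[
  g(x)=\bigl((n-2|x|)^m-(n-2d)^m\bigr)\Bigl(\sum_{|u|\in\{r-1,r\}}\chi_u(x)\Bigr)^2
\]
is feasible and satisfies $g(0)/\widehat g(0)\le2^{R_{LP}(\delta)n+o(n)}$. Its Fourier coefficients are integers, since $n-2|x|=\sum_{|u|=1}\chi_u(x)$. Also $g(0)\le n^m4^n=2^{O(n)}$. Now apply Proposition~\ref{prop:square}.
\end{proof}

\section{The Proof}

We turn to Theorem~\ref{thm:main}(b). Fix $\kappa$ as in \eqref{eq:kappa}, and put
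\[
  M\coloneqq2^{(1-R-\kappa)n},\qquad T\coloneqq\lfloor2^{\kappa n/20}\rfloor .
\]
Throughout, $n$ is sufficiently large. A set of $M$ words is so small that it usually contains none of $N$ random words. The first proposition says that such a set is already too large for a noticeable fraction of its pairs to be close. This is the only place where the Elias rate enters.

\begin{proposition}\label{prop:spread}
\begin{enumerate}
\item[(i)] Let $X,X'$ be independent random words, each taking every value with probability at most $1/M$. Then $X$ and $X'$ are close with probability at most $2^{-\kappa n}$.
\item[(ii)] Let $S,S'$ be independent random sets of at most $k$ words, each containing every given word with probability at most $1/M$. Then $S$ contains a word close to a word of $S'$ with probability at most $k^22^{-\kappa n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that the probability is $2^{-\eta n}$ with $\eta<\kappa$. Let $(U,U')$ have the law of $(X,X')$ conditioned on being close. Its relative entropy with respect to the product law of $(X,X')$ is $\eta n$. Hence $I(U;U')\le\eta n$. It takes each value with probability at most $2^{\eta n}/M^2$, so
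\[
  H(U,U')\ge 2(1-R-\kappa)n-\eta n .
\]
Condition on the first $j-1$ coordinates of both words. Let $\alpha_j,\beta_j$ be the conditional probabilities of $U_j=1$ and $U'_j=1$, and let $I_j$ be the mutual information of these two bits under the conditional law. The chain rule gives
\[
  H(U,U')+\sum_j\E I_j=\sum_j\E\bigl[H(\alpha_j)+H(\beta_j)\bigr]\le H(U)+H(U').
\]
Therefore $\sum_j\E I_j\le\eta n$. Also, the mean of the $2n$ numbers $\E[1-H(\alpha_j)]$ and $\E[1-H(\beta_j)]$ is at most $R+\kappa+\eta/2$.

By Pinsker's inequality, the conditional probability of $U_j\ne U'_j$ is at least
\[
  \alpha_j(1-\beta_j)+\beta_j(1-\alpha_j)-\sqrt{I_j}\ \ge\ \alpha_j(1-\alpha_j)+\beta_j(1-\beta_j)-\sqrt{I_j}.
\]
Let $v$ be the mean of the $2n$ numbers $\E[2\alpha_j(1-\alpha_j)]$ and $\E[2\beta_j(1-\beta_j)]$. Since $|U+U'|\le\delta n$, averaging over $j$ gives $v\le\delta+\sqrt\eta$. As $R_E$ is convex and decreasing,
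\[
  R_E(\delta+\sqrt\kappa)\le R_E(v)\le R+\kappa+\eta/2<R+2\kappa .
\]
This contradicts \eqref{eq:kappa}.

(ii) The vector $(\Pr[x\in S]/k)_x$ has sum at most one and entries at most $1/M$. Since $M\le2^n$, it is dominated by a probability vector with entries at most $1/M$. The same holds for $S'$. By (i), the expected number of close pairs in $S\times S'$ is at most $k^22^{-\kappa n}$.
\end{proof}

Taking $X,X'$ uniform shows that at most $2^{(1-\kappa)n}$ words are close to any given word.

An \emph{assignment} is a partial function from $[N]$ to $\cube n$, viewed as a set of \emph{entries} $(i,x)$. It is \emph{good} if its words at distinct indices are far. Indices outside its domain are \emph{free}. All our assignments will have at most $2T^{10}$ entries. Since $2^{-\kappa n}\le T^{-20}$,
\begin{equation}\label{eq:room}
  \text{at most $2T^{-10}\cdot2^n$ words are close to a word of the assignment.}
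\end{equation}
In particular, a good assignment has a good extension to any given free index. An assignment \emph{forces} an answer to a call if that answer is valid for every $f$ extending it.

\begin{proposition}\label{prop:extend}
Let $\rho$ be a good assignment with at most $T^{10}$ entries. For every call of cost at most $T$, some good extension of $\rho$ with at most $T^9$ new entries forces an answer.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Consider a procedure of cost at most $T$. We answer its steps while maintaining a good assignment, initially empty. Queries are answered using \eqref{eq:room}, and calls using Proposition~\ref{prop:extend}. There are never more than $T\cdot T^9$ entries.

When the procedure outputs a pair, we extend the assignment to its indices, keeping it good. Then we complete it arbitrarily to a function $f$. All our answers are valid for $f$, but the output is not a solution.
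\end{proof}

It remains to prove Proposition~\ref{prop:extend} for each kind of call. Fix $\rho$, and let $V$ be the set of words that are far from all words of $\rho$.

\subsection{Pigeonhole calls}\label{sec:php}

A call may have just one pigeon too many, out of as many as $2^T$. So an error of relative size $2^{-\Omega(n)}$ is far too large. We will instead weigh the outcomes of the rules by a signed measure on genuine codes. Every pigeon will have mass almost exactly one. A hole without a good $t$-fold collision will have mass at most $t-1$.

Let $L=32T$ and $k=TL$. Give each free index $i$ the $L$ \emph{slots} $(i,1),\dots,(i,L)$, and let $J$ be the set of all slots. Define a graph on $\Omega=J\times V$, in which distinct vertices $(j,x)$ and $(j',x')$ are adjacent if $j=j'$ or if $x,x'$ are close. A \emph{configuration} $\omega$ is an independent set in this graph. Thus it fills some slots with pairwise far words. We write $\omega(j)$ for the word in slot $j$, and $\omega(j)=\bot$ if the slot is empty.

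Let $\lambda=2^{-n-3}$. For a configuration $\omega$ and a set $U\subseteq\Omega$, define
\[
  \nu(\omega)\coloneqq\sum_{S\supseteq\omega}(-1)^{|S|-|\omega|}\lambda^{|S|},\qquad
  Z(U)\coloneqq\sum_{S\subseteq U}(-\lambda)^{|S|},
\]
where both sums range over independent sets $S$. Write $\overline S$ for the union of $S$ and its neighbors. For every $W\subseteq\Omega$ and every independent $S\subseteq W$,
\begin{equation}\label{eq:marginal}
  \nu\{\omega:\omega\cap W=S\}=\lambda^{|S|}Z(W\setminus\overline S).
\end{equation}
To see this, exchange the order of summation. The terms of an independent set $S'\supseteq S$ cancel unless $S'\subseteq W$, and in that case they contribute $(-1)^{|S'|-|S|}\lambda^{|S'|}$. Taking $W=\emptyset$ shows that $\nu$ has total mass one.

For $I\subseteq J$ and $Q\subseteq V$, define the \emph{window}
\[
  W(I,Q)\coloneqq(I\times V)\cup(J\times Q).
\]
Knowing $\omega\cap W(I,Q)$ means knowing the contents of the slots in $I$ and the locations of the words in $Q$. A \emph{view} is a triple $(I,Q,S)$, where $S\subseteq W(I,Q)$ is independent. We also use this name for the non-empty event $\{\omega:\omega\cap W(I,Q)=S\}$. The window, and each of its views, is \emph{small} if
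\[
  |I|\le2^{\kappa n-1}\qquad\text{and}\qquad|J|\,|Q|\le2^{n-1}.
\]
The next proposition is the usual induction behind the local lemma, as in \cite{She,SS}.

\begin{proposition}\label{prop:positive}
If $U$ is contained in a small window and $e\in U$, then
\[
  0<(1-2\lambda)Z(U\setminus\{e\})\le Z(U)\le(1-\lambda)Z(U\setminus\{e\}).
\]
In particular, every small view has positive mass.
\end{proposition}

\begin{proof}
Within a small window, the number of neighbors of a vertex is at most
\[
  |V|+|I|\,2^{(1-\kappa)n}+|J|\,|Q|\le\Delta\coloneqq2^{n+1},
\]
and $\lambda\Delta=1/4$. We use induction on $|U|$, starting from $Z(\emptyset)=1$. Put $U'=U\setminus\{e\}$ and $U''=U\setminus\overline{\{e\}}$, so that $Z(U)=Z(U')-\lambda Z(U'')$. Removing the neighbors of $e$ from $U'$ one at a time, the induction hypothesis gives
\[
  0<Z(U')\le Z(U'')\le(1-2\lambda)^{-\Delta}Z(U')\le2Z(U').
\]
The inequalities follow. The last assertion follows from \eqref{eq:marginal}.
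\end{proof}

We now run the rule of a pigeon on a configuration $\omega$. A query in the domain of $\rho$ is answered by $\rho$. For a free index $i$, we read the slots $(i,1),(i,2),\dots$ until we find a word, and we answer with that word. If all $L$ slots are empty, the run is \emph{stuck}.

The \emph{record} of a run is the set $C$ of pairs $(j,\omega(j))$ that were read. It has at most $k$ pairs. The event $[C]$ that a configuration agrees with $C$ is a small view with $Q=\emptyset$. A record is \emph{complete} if the run reaches an output.

\begin{proposition}\label{prop:pigeon}
For each pigeon, the sum of $\nu[C]$ over its complete records is at least $1-1/(2|P|)$.
\end{proposition}

\begin{proof}
Fix $q\le T$, and stop each run just before its $q$-th free query, if it gets that far. The resulting records partition the configurations into small views. So their masses are positive and sum to one.

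Let $C$ be such a record, whose run continues with a query to $i$. Let $I$ be the set of slots of $C$, and let $S$ be the set of its pairs that contain a word. The event that the run is then stuck is the view obtained by adding the $L$ slots of $i$ to $I$ and keeping $S$. By \eqref{eq:room}, this adds at least $L2^{n-1}$ vertices to $W(I,\emptyset)\setminus\overline S$. By \eqref{eq:marginal} and Proposition~\ref{prop:positive}, the mass of this event is at most
\[
  (1-\lambda)^{L2^{n-1}}\nu[C]\le e^{-2T}\nu[C].
\]
Summing over $C$ and $q$, the stuck runs have mass at most $Te^{-2T}\le2^{-T-1}\le1/(2|P|)$.
\end{proof}

\begin{proposition}\label{prop:hole}
Let $\mathcal F$ be a finite family of records, possibly with repetitions. If no configuration agrees with $t$ members of $\mathcal F$, then $\sum_{C\in\mathcal F}\nu[C]\le t-1$.
\end{proposition}

\begin{proof}
We will partition the configurations into small views, each of which decides all the events $[C]$.

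Fix a view $(I,Q,S)$. A pair $(j,x)$ of a record is \emph{covered} if $j\in I$ or $x\in Q$. In particular, $(j,\bot)$ is covered only if $j\in I$. The view determines whether a covered pair holds. A member $C$ is \emph{open} if $[C]$ meets the view and $C$ has an uncovered pair. If $C$ is not open, then $[C]$ contains the view or is disjoint from it.

\medskip\noindent\emph{Claim.} Let $K=t^2k$. There are sets $I^+\subseteq J$ and $Q^+\subseteq V$, with $|I^+|\le2kK$ and $|Q^+|\le2kM$, such that every open member has an uncovered pair $(j,x)$ with $j\in I^+$ or $x\in Q^+$.

\medskip
To prove the claim, consider the following linear program in non-negative variables $y_j$ for $j\in J$ and $z_x$ for $x\in V$, with $z_\bot=0$:
\[
  \min\ \frac1K\sum_jy_j+\frac1M\sum_xz_x
  \quad\text{subject to}\quad
  \sum_{\substack{(j,x)\in C\\ \text{uncovered}}}(y_j+z_x)\ge1\ \text{ for all open }C .
\]
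It is feasible. If its value is at most one, take an optimal solution and let
\[
  I^+=\{j:y_j\ge1/(2k)\},\qquad Q^+=\{x:z_x\ge1/(2k)\}.
\]
These sets are as required, since a record has at most $k$ pairs.

Suppose that the value exceeds one. By LP duality, there is a probability distribution on the open members with the following property. Each slot occurs in an uncovered pair with probability at most $1/K$, and each word with probability at most $1/M$. Draw $C_1,\dots,C_t$ independently from it.

The uncovered parts of two given samples share a slot with probability at most $k/K=t^{-2}$. By Proposition~\ref{prop:spread}(ii), they contain a close pair of words with probability at most $k^22^{-\kappa n}\le t^{-2}$. Since $2\binom t2t^{-2}<1$, there is an outcome in which neither happens for any two samples. The $t$ members are then distinct, because their uncovered parts are non-empty.

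Let $\omega$ consist of $S$ and of all uncovered pairs of $C_1,\dots,C_t$ that contain a word. Each $[C_r]$ meets the view, so the pairs taken from $C_r$ are independent together with $S$. Pairs taken from different members are non-adjacent by our choice. So $\omega$ is a configuration.

We check that $\omega$ agrees with each $C_r$. A pair of $C_r$ that contains a word lies in $S$ if it is covered, and was added otherwise. Now let $(j,\bot)\in C_r$. Then $S$ does not fill $j$, because $[C_r]$ meets the view. If $j\in I$, then no uncovered pair uses $j$. If $j\notin I$, then $(j,\bot)$ is itself uncovered, so no other member has an uncovered pair at $j$. In both cases $\omega(j)=\bot$.

Thus $\omega$ agrees with $t$ members, contrary to our assumption. This proves the claim.

\medskip
Start from the view $(\emptyset,\emptyset,\emptyset)$. Whenever a view has open members, split it into views of the window $W(I\cup I^+,Q\cup Q^+)$. A member that is open after the split was open before it, and now has fewer uncovered pairs. So after at most $k$ rounds we have a partition of the configurations into views without open members. Each of them satisfies
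\[
  |I|\le2k^2K=O(T^8),\qquad|J|\,|Q|\le NL\cdot2k^2M=O(T^5)\,2^{(1-\kappa)n}.
\]
Hence each is small and has positive mass. Each is also contained in at most $t-1$ of the events $[C]$, and disjoint from the rest. The masses of the views sum to one, and the proposition follows.
\end{proof}

By Proposition~\ref{prop:pigeon}, the complete records of all the pigeons have total mass at least $|P|-1/2>(t-1)|B|$. So the records that output some particular hole have total mass greater than $t-1$. By Proposition~\ref{prop:hole}, one configuration $\omega$ agrees with $t$ of them. They belong to distinct pigeons, since a pigeon has only one run on $\omega$.

Add to $\rho$ the answers to the free queries of these $t$ runs. The answers are determined by $\omega$, so the runs are consistent with each other. Distinct indices receive far words of $V$. We obtain a good extension with at most $T^2$ new entries, and it forces an answer to the call.

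\subsection{Iterated majority calls}

Here the factor of four in $|P|\ge2^{s+2}$ leaves room for small losses, and the uniform measure suffices. Put
\[
  k=T^2,\qquad\gamma=\frac1{8T},\qquad\eta=\frac{\gamma^2}{4k^2}=\frac1{256T^6}.
\]
A \emph{test} gives each $a\in P$ a rule of depth at most $k$ that accepts or rejects. We describe an accepting leaf by its element $a$ and the set $C$ of entries on its path. The leaf is \emph{viable} for a good assignment $\tau$ if $\tau\cup C$ is a good assignment. The \emph{weight} of the test is
\[
  w(\tau)\coloneqq\sum_{(a,C)\text{ viable}}2^{-n|C\setminus\tau|}.
\]
Each element $a$ contributes at most one to this sum.

\begin{proposition}\label{prop:pivot}
Let $\tau$ be a good assignment with at most $T^{10}+T^9$ entries, and let a test have weight $w(\tau)\ge1$. Then there is a good extension $\tau'$ with $O(T^7)$ new entries that forces some element to be accepted, and that satisfies $w(\tau')\ge(1-2\gamma)w(\tau)$.
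\end{proposition}

\begin{proof}
Let $\theta=1-\gamma/k$, and define the discounted weight
\[
  u(\tau)\coloneqq\sum_{(a,C)\text{ viable}}(\theta2^{-n})^{|C\setminus\tau|}.
\]
Then $(1-\gamma)w\le u\le w\le2^T$. Set $u=0$ on assignments that are not good.

As long as some new entry multiplies $u$ by at least $1+\eta$, add such an entry. Initially $u\ge1/2$, so this stops after at most $(T+1)/\eta=O(T^7)$ steps. Let $\tau_1$ be the result. Choose a viable leaf $(a,C)$ with probability proportional to its term in $u(\tau_1)$, and put $D=C\setminus\tau_1$.

Adding an entry $(i,x)$ multiplies the terms with $(i,x)\in D$ by $2^n/\theta$. Since the process has stopped, $\Pr[(i,x)\in D]\le2^{1-n}$. So each word occurs in $D$ with probability at most $N2^{1-n}\le1/M$.

Next, let $p_i$ be the probability that a free index $i$ occurs in $D$. Add an entry $(i,x)$ with $x$ uniformly random. On average, a term in which $i$ occurs is multiplied by $1/\theta\ge1+\gamma/k$. By \eqref{eq:room}, any other term is multiplied on average by at least $1-2T^{-10}\ge1-\eta$. Since the process has stopped,
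\[
  1+p_i\gamma/k-\eta\le1+\eta,\qquad\text{that is,}\qquad p_i\le2\eta k/\gamma .
\]

Take two independent samples $D,D'$. They share an index with probability at most $2\eta k^2/\gamma=\gamma/2$. By Proposition~\ref{prop:spread}(ii), they contain a close pair of words with probability at most $k^22^{-\kappa n}\le\gamma/2$. Fix a leaf $(a,C)$ for which, with probability at least $1-\gamma$ over $D'$, neither happens.

The assignment $\tau'=\tau_1\cup C$ is good and forces $a$ to be accepted. Leaves that carry a $1-\gamma$ fraction of $u(\tau_1)$ remain viable, with unchanged terms. Therefore
\[
  w(\tau')\ge u(\tau')\ge(1-\gamma)u(\tau_1)\ge(1-\gamma)^2w(\tau).\qedhere
\]
\end{proof}

Start with $\rho$ and the test that accepts every element without queries. Its weight is $w_0=|P|$. In round $r=1,\dots,s$, apply Proposition~\ref{prop:pivot}, and let $a_r$ be the accepted element. Change the test so that it rejects $a_r$. This costs at most one unit of weight.

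Now form two new tests, one for each value of a bit. On an element $a$, each runs the current test and then the rule for $b(a_1,\dots,a_r,a)$. It accepts if the current test accepts and the bit has the prescribed value. Their depth is at most $rT\le k$. By \eqref{eq:room}, up to $T$ further uniformly random answers keep an assignment good with probability at least $1-2T^{-9}\ge1-\gamma$. So the two weights add up to at least $1-\gamma$ times the current weight.

Keep the heavier test. Its weight $w_r$ satisfies $w_r\ge\frac12\bigl((1-3\gamma)w_{r-1}-1\bigr)$. Since $r\le s\le T$, induction gives
\[
  w_r\ge2^{-r}(1-3\gamma)^r|P|-1\ge4\cdot\tfrac58-1>1 .
\]
Thus all $s$ rounds can be carried out, and the last test has a viable leaf $(a_{s+1},C)$. Add $C$ to the assignment.

Each $a_j$ is now forced to pass the test kept in round $j-1$, which includes the conditions of all earlier rounds. So $a_1,\dots,a_{s+1}$ is a forced answer. We have added $O(T^8)\le T^9$ entries.

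\subsection{Local search and parity calls}

These two cases follow standard lines \cite{BCEIP}. Each adds at most $2T$ entries.

For local search, consider all pairs $(a,C)$ where $C$ is the set of entries on a complete path of the rule of $a$, and $\rho\cup C$ is good. Such pairs exist by \eqref{eq:room}. Choose one with the least output $\pi(a)$. Extend $\rho\cup C$ to a good assignment that also completes the rule of $\sigma(a)$. The path of $\sigma(a)$ is one of the pairs considered, so $\pi(\sigma(a))\ge\pi(a)$. Thus $a$ is a forced answer.

For parity we use the following theorem of Razborov \cite{Raz}. Consider variables $z_{i,x}$, where $i$ ranges over a finite set and $x$ over a set of size $h$, and the polynomials
\begin{equation}\label{eq:php}
  1-\sum_xz_{i,x},\qquad z_{i,x}z_{i',x}\ \ (i\ne i'),\qquad z_{i,x}z_{i,x'}\ \ (x\ne x'),\qquad z_{i,x}^2-z_{i,x}.
\end{equation}
Over any field, $1$ is not a sum of multiples of these polynomials in which every summand has degree at most $h/2$. (If there are at most $h$ indices, this is immediate, since the polynomials have a common zero.)

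Let $i$ range over the free indices. Let $x$ range over a set $Q\subseteq V$ of $6T$ pairwise far words, which exists by \eqref{eq:room}. For $a\in P$, consider the tree that runs the rule of $a$ and then the rule of $\mu(a)$. Queries are answered by $\rho$ where possible, and otherwise in all possible ways from $Q$. To a leaf with set $C$ of new entries, attach the monomial $z_C=\prod_{(i,x)\in C}z_{i,x}$.

Summing over the internal nodes of the tree expresses $1-\sum_Cz_C$ as a sum of multiples of the first polynomials in \eqref{eq:php}, of degree at most $2T$. If $C$ repeats a word, then $z_C$ is a multiple of one of the second polynomials. Otherwise $\rho\cup C$ is good.

Suppose that none of these good leaves forces an answer. Then each has $\mu(a)=a'\ne a$ and $\mu(a')=a$, and the same $C$ is a good leaf of the tree of $a'$. So the good leaves of all the trees come in pairs with equal monomials. Sum over $a\in P$ and work over $\mathbb F_2$. These monomials cancel, and we have expressed $|P|=1$ as a sum of multiples of \eqref{eq:php} of degree at most $2T<|Q|/2$. This contradicts Razborov's theorem.

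The proof of Proposition~\ref{prop:extend}, and hence of Theorem~\ref{thm:main}, is complete.

\section{Related Work}

Besides \cite{MRRW,LL}, the first LP bound has proofs by spectral and covering arguments \cite{FT,BN,NS}. In 2026 the MRRW bounds were improved by OpenAI and by Alrabiah and Guruswami; see Barg's account \cite{Barg}, where \eqref{eq:elias} and \eqref{eq:lp} appear as the two ends of one family of bounds. Salmon \cite{Sal} then determined the exact asymptotic rate of Delsarte's program. Theorem~\ref{thm:main}(b) applies to all of these bounds, wherever they are smaller than $R_E$.

The closest earlier work is that of Bennett, Ghentiyala and Stephens-Davidowitz \cite{BGS}. They studied the problem of finding close code words, reduced the versions given by classical bounds to collision and multicollision problems, and proved hardness for collision finding. Theorem~\ref{thm:main}(b) shows that the range of rates covered by the Elias--Bassalygo reduction cannot be enlarged by any deterministic black-box reduction.

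Pigeonhole calls with $t=2$, local search calls and parity calls define the classes PPP, PLS and PPA \cite{JPY,Pap}. Larger multiplicities give the hierarchy of Jain, Li, Robere and Xun \cite{JLRX}, up to their class PAP. Iterated majority is the Long Choice problem of Pasarkar, Papadimitriou and Yannakakis \cite{PPY}, with four times as many elements. Our proof does not cover the original, tight version of Long Choice.

Several ingredients of the proof have precedents. The adversary that extends a partial assignment, and the passage from parity arguments to polynomial identities, come from Beame et al.\ \cite{BCEIP}. The plan of Section~\ref{sec:php}, to give each pigeon mass one and bound the mass of a hole by covering it with shallow trees, is the method of collision-free pseudoexpectations from \cite{JLRX}. The signed measure $\nu$ is Shearer's \cite{She}; see also \cite{SS}. The new points are the use of this measure on codes, and the windows that inspect whole sets of words. Proposition~\ref{prop:spread} keeps those windows small up to the Elias rate. It is a two-set, large-deviation form of the relation between size and average distance studied by Ahlswede and Alth\"ofer \cite{AA}. Proposition~\ref{prop:pivot} adapts the familiar device of fixing heavy queries, as in \cite{Sim}.

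\end{document}
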